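# Exceptional families without compact values: an almost-everywhere alternative that characterizes locally polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and He proved that a variational inequality on a closed convex set $K\subseteq R^n$, given by an upper semicontinuous mapping with nonempty compact convex values, has a solution or has an exceptional family of elements with respect to every base point. We remove compactness and allow nonempty convex values that are neither closed nor bounded. If $K$ is locally polyhedral, the alternative holds for all base points outside a meager Lebesgue null set. This set can be dense and of full Hausdorff dimension when $K=R^n$, $n\ge3$. If $K$ is not locally polyhedral, some such mapping violates the alternative at every base point. The alternative holds for all such mappings and all base points exactly when $K$ is a polytope or has dimension at most one. We also determine which convex sets can be admitted as values without restricting $K$ or the base point.

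**Keywords** Generalized variational inequality · Exceptional family of elements · Noncompact values · Locally polyhedral set

## 1 Introduction

Given a nonempty closed convex set $K\subseteq R^n$ and a mapping $F:K\to 2^{R^n}$, the problem VI$(K,F)$ asks for $x\in K$ and $v\in F(x)$ with

$$\langle v,y-x\rangle\ge 0\quad\text{for all }y\in K. \tag{1.1}$$

For a cone $K$ this is the set-valued complementarity problem.

An exceptional family with respect to a base point $\hat x$ is an unbounded family of solutions of the problems in which $F(x)$ is replaced by $F(x)+\alpha(x-\hat x)$, $\alpha>0$. For continuous single-valued mappings, unsolvable problems have such families; see [10,12,19,20]. Liu and He [16, Theorem 3.1] proved this for every base point when $F$ is upper semicontinuous with nonempty compact convex values. A Hilbert space version under a compactness assumption is given in [15]. Convexity of the values can be relaxed in existence theorems [14,18], but compactness is kept there, as it is in the recent paper [9]. Other approaches [4,11] rest on solvability over bounded closed convex subsets of $K$, which can fail for noncompact values (Theorem 3.3). Zero theorems of Ky Fan type [1, Chapter 3] allow unbounded closed convex values under a tangency condition, but they do not produce exceptional families.

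We determine what becomes of the theorem of Liu and He when the values are only nonempty and convex. The answer divides the nonempty closed convex sets into three classes (Theorems 3.1 and 3.2).

1. If $K$ is a polytope or $\dim K\le1$, the alternative holds for every base point.
2. If $K$ is any other locally polyhedral set, such as $R^n$ or $R^n_+$ with $n\ge 2$, it holds outside a meager null set of base points, and in general not for all of them.
3. If $K$ is not locally polyhedral, it can fail for all base points simultaneously.

Theorem 3.1 also gives the alternative for every $K$ and every base point when each value is acyclic and either contains $0$ or generates a closed cone. It therefore contains [16, Theorem 3.1]. Among convex values, this condition cannot be weakened (Theorem 3.3).

To our knowledge, the almost-everywhere alternative and the classification are new. The topological tool is a chain approximation of classical type, which yields exceptional elements only in a limiting sense. The main step is to show that countably many convex sets account for all the limiting elements that are not exact.

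## 2 Preliminary results

The set $K\subseteq R^n$ is always nonempty, closed and convex. As in [16], $F$ is *upper semicontinuous* (usc) if $\{x\in K:F(x)\subseteq V\}$ is open in $K$ for each open $V\subseteq R^n$. We write $P_K$ for the Euclidean projection and

$$N_K(x)=\{\nu:\langle \nu,y-x\rangle\le0\ \ \forall y\in K\},\qquad x\in K.$$

The graph of $N_K$ is closed, and (1.1) means $-v\in N_K(x)$. Closure and relative interior are denoted by cl and ri, and $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$.

**Definition 2.1** A point $x\in K$ is *exceptional for* $\hat x\in R^n$ if

$$-v+\alpha(\hat x-x)\in N_K(x)\quad\text{for some }v\in F(x),\ \alpha>0.$$

Following [16], $\{x_r\}_{r>0}\subseteq K$ is an *exceptional family with respect to* $\hat x$ if $\|x_r\|\to\infty$ as $r\to\infty$ and $x_r$ is exceptional for $\hat x$ whenever $r>\|P_K(\hat x)\|$.

Such a family exists exactly when the points exceptional for $\hat x$ form an unbounded set. Let $\Sigma(K,F)$ be the set of base points at which the alternative fails. Thus $\Sigma(K,F)=\emptyset$ if VI$(K,F)$ is solvable, and otherwise it consists of the points $\hat x$ that have no exceptional family.

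**Definition 2.2** The set $K$ is *conical at* $x\in K$ if it coincides near $x$ with $x+T$ for a closed convex cone $T$. It is *locally polyhedral* if near each of its points it coincides with a polyhedron. A set $C\subseteq R^n$ is *conically closed* if $0\in C$ or $\operatorname{cone}C$ is closed.

A locally polyhedral set is conical at each of its points. If it is also bounded, it has finitely many extreme points and is a polytope. Every normal cone of a convex cone lies in the normal cone at the origin. Hence, if $K$ is conical at $x$, then

$$N_K(y)\subseteq N_K(x)\quad\text{for all }y\in K\text{ near }x. \tag{2.1}$$

Compact sets are conically closed. So are some unbounded sets, for example all translates of a solid paraboloid, by [17, Theorem 9.6].

The first lemma is a form of Choquet's theorem on usc mappings [6]; see also [7].

**Lemma 2.1** *Let $F$ be usc, $y_k\to x$ in $K$, and $v_k\in F(y_k)\setminus F(x)$. Then a subsequence of $(v_k)$ converges to a point of $F(x)$.*

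*Proof* Otherwise the complement of $\operatorname{cl}\{v_k:k\ge1\}$ is an open set that contains $F(x)$ but contains no $F(y_k)$. □

Fix a coefficient field, and let $\tilde H_*$ denote reduced singular homology.

**Definition 2.3** A nonempty set $A\subseteq R^n$ is *acyclic* if every open $V\supseteq A$ contains an open $V'\supseteq A$ such that inclusion induces the zero map $\tilde H_*(V')\to\tilde H_*(V)$.

For compact sets this is the usual Čech acyclicity.

**Lemma 2.2** *Every contractible set $A\subseteq R^n$, in particular every nonempty convex set, is acyclic.*

*Proof* Let $h:A\times[0,1]\to A$ be continuous with $h(a,0)=a$ and $h(a,1)=c$, and let $V\supseteq A$ be open. For $a\in A$ choose $\delta_a>0$ such that $V$ contains the $\delta_a$-neighborhood of $h(\{a\}\times[0,1])$. Choose $\rho_a\in(0,\delta_a/2)$ such that $\|h(b,t)-h(a,t)\|<\delta_a/2$ for all $t$ and all $b\in A$ with $\|b-a\|<2\rho_a$.

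Let $V'$ be the union of the open balls with centers $a\in A$ and radii $\rho_a$, and let $(\psi_a)$ be a subordinate locally finite partition of unity. Put

$$H(v,t)=\sum_b\psi_b(v)\,[h(b,t)+(1-t)(v-b)],\qquad v\in V'.$$

Then $H(v,0)=v$ and $H(v,1)=c$. Given $v$, let $a$ maximize $\rho_b$ among the indices $b$ with $\psi_b(v)>0$. These indices satisfy $\|v-b\|<\rho_a$ and $\|b-a\|<2\rho_a$, so $\|H(v,t)-h(a,t)\|<\delta_a$. Thus $H$ contracts $V'$ within $V$. □

Let $\Delta\subset R^n$ be an $n$-simplex and let $\Phi:\Delta\to2^{R^n}$ be usc with acyclic values. Call an open subset $W$ of $\Delta\times R^n$ *stable* if each $z\in\Delta$ has a neighborhood $U$ in $\Delta$ with $U\times\Phi(z)\subseteq W$. For a closed simplex $\sigma\subseteq\Delta$, put $W_\sigma=W\cap(\sigma\times R^n)$. Neighborhoods of a graph of this kind are used in [5]. The induction below is the classical one from the fixed point theory of acyclic mappings; see [2,8].

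**Lemma 2.3** *Let $W$ be stable and let $\mathcal T$ be a finite simplicial complex in $\Delta$. There is an augmentation-preserving chain map $\tau$ from the simplicial chains of $\mathcal T$ to the singular chains of $W$ such that $\tau(\sigma)$ lies in $W_\sigma$ for each $\sigma\in\mathcal T$.*

*Proof* We use induction on $m=\dim\mathcal T$, for all stable sets at once. If $m=0$, send each vertex $z$ to a point of $\{z\}\times\Phi(z)$.

Let $m\ge1$. For $z\in\Delta$ choose a compact neighborhood $U$ with $U\times\Phi(z)\subseteq W$. The set $V_z=\{v:U\times\{v\}\subseteq W\}$ is open and contains $\Phi(z)$. Choose $V_z'\subseteq V_z$ as in Definition 2.3, and a compact neighborhood $U_z\subseteq U$ of $z$ with $\Phi(U_z)\subseteq V_z'$. The set

$$W^z=W\setminus\big(U_z\times(R^n\setminus V_z')\big)$$

is open. It is stable: at $y\in U_z$ use $\Phi(y)\subseteq V_z'$, and at $y\notin U_z$ use a neighborhood disjoint from $U_z$.

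Cover $\Delta$ by the interiors, relative to $\Delta$, of finitely many $U_{z_i}$. The set $W'=\bigcap_iW^{z_i}$ is stable. Take a subdivision $\mathcal T'$ of $\mathcal T$ in which each simplex lies in some $U_{z_i}$. The induction hypothesis gives a chain map $\tau'$ from the $(m-1)$-skeleton of $\mathcal T'$ into $W'$. For an $m$-simplex $\sigma\subseteq U_{z_i}$ of $\mathcal T'$, the reduced cycle $\tau'(\partial\sigma)$ lies in $W'_\sigma$, and

$$W'_\sigma\subseteq\sigma\times V'_{z_i}\subseteq\sigma\times V_{z_i}\subseteq W_\sigma .$$

The middle inclusion is zero on reduced homology. Hence $\tau'(\partial\sigma)$ bounds a chain in $W_\sigma$, which we take as $\tau'(\sigma)$. Composing $\tau'$ with the subdivision chain map gives $\tau$. □

In the next statement it is essential that all the $v_k$ belong to the single value $F(x)$.

**Proposition 2.1** *Let $D\subset R^n$ be nonempty, compact and convex, and let $F:D\to2^{R^n}$ be usc with acyclic values. Then there are $x\in D$, points $y_k\in D$ with $y_k\to x$, and vectors $v_k\in F(x)$ such that $-v_k\in N_D(y_k)$.*

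*Proof* Suppose not. Let $p=P_D$, choose an $n$-simplex $\Delta$ containing $D$ in its interior, and put $\Phi=F\circ p$ on $\Delta$. The set

$$W=\{(z,v)\in\Delta\times R^n:-v\notin N_D(p(z))\}$$

is open, and our supposition makes it stable. Apply Lemma 2.3 to the complex of faces of $\Delta$. The reduced cycle $\zeta=\tau(\partial\Delta)$ lies over the boundary $\operatorname{bd}\Delta$ and bounds in $W$.

Put $g(z,v)=z-p(p(z)-v)$. If $g(z,v)=0$, then $z\in D$ and $z=p(z-v)$, that is, $-v\in N_D(z)$. So $g$ maps $W$ into $R^n\setminus\{0\}$, and $g_\#\zeta$ bounds there.

Fix $a\in D$ and let $\pi(z,v)=z$. Since $D$ is convex and misses $\operatorname{bd}\Delta$, the linear homotopy from $g$ to $\pi-a$ has no zero over $\operatorname{bd}\Delta$. The chain map $\pi_\#\tau$ preserves augmentation and sends each face to a chain in that face. By the acyclic carrier theorem, $\pi_\#\zeta$ generates $\tilde H_{n-1}(\operatorname{bd}\Delta)$. The map $z\mapsto z-a$ is a homotopy equivalence from $\operatorname{bd}\Delta$ to $R^n\setminus\{0\}$. Hence $g_\#\zeta$ does not bound, a contradiction. □

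**Definition 2.4** A subset of $R^n$ is *thin* if it is covered by countably many Borel sets $M_j$, where $M_j$ meets each line parallel to some vector $e_j\ne0$ at most once.

Thin sets are Lebesgue null by Fubini's theorem and meager by the Kuratowski–Ulam theorem. A countable union of thin sets is thin.

**Lemma 2.4** *If $Z\subseteq R^n$ is closed and $A\subseteq R^n$ is nonempty and convex, then $M=(Z+\operatorname{cl}A)\setminus(Z+\operatorname{ri}A)$ is thin.*

*Proof* If $A$ is a point, $M$ is empty. Otherwise let $L$ be the subspace parallel to the affine hull of $A$, and let $E$ be a countable dense subset of $L\setminus\{0\}$. For $e\in E$ put

$$A_e=\{a\in\operatorname{cl}A:a+e\in\operatorname{ri}A\},\qquad M_e=(Z+A_e)\setminus(Z+\operatorname{ri}A).$$

The sets $A_e$ cover $\operatorname{cl}A$, so the sets $M_e$ cover $M$. Each $M_e$ is a difference of $\sigma$-compact sets and is therefore Borel.

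If $a\in A_e$ and $0<t\le1$, then $a+te\in\operatorname{ri}A$ by [17, Theorem 6.1]. Thus $q\in M_e$ implies $q+te\notin M_e$ for $0<t\le1$. For each integer $k$, the set $\{q\in M_e:k\le\langle q,e\rangle/\|e\|^2<k+1\}$ consequently meets every line parallel to $e$ at most once. □

The last lemma goes back to Klee [13]. We include a proof for completeness.

**Lemma 2.5** *If $\operatorname{cone}(K-x)$ is closed for every $x\in K$, then $K$ is locally polyhedral.*

*Proof* Call the hypothesis (P). It passes to nonempty intersections with polyhedra $Q$, because $\operatorname{cone}((K\cap Q)-x)=\operatorname{cone}(K-x)\cap\operatorname{cone}(Q-x)$. We use induction on $\dim K$, dimension zero being trivial.

Fix $x\in K$ and let $T=\operatorname{cone}(K-x)$. Given $u\in T$, choose $\varepsilon>0$ with $x+2\varepsilon u\in K$. Then

$$\operatorname{cone}(T-u)=T+Ru=\operatorname{cone}(K-x-\varepsilon u),$$

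so $T$ has (P). Let $L=T\cap(-T)$. Unless the pointed cone $T\cap L^\perp$ is $\{0\}$, it is generated by a compact hyperplane section. That section has (P) and smaller dimension than $K$, so it is a polytope. In either case $T=L+(T\cap L^\perp)$ is polyhedral.

A small positive multiple of each vertex of $T\cap[-1,1]^n$ lies in $K-x$. Hence $T\cap[-\delta,\delta]^n\subseteq K-x\subseteq T$ for some $\delta>0$. □

## 3 Main results

**Theorem 3.1** *Let $F:K\to2^{R^n}$ be usc. Assume that at each $x\in K$ at least one of the following holds:*

- (H1) *$F(x)$ is nonempty and convex, and $K$ is conical at $x$;*
- (H2) *$F(x)$ is acyclic and conically closed.*

*Then VI$(K,F)$ has a solution, or it has an exceptional family with respect to every $\hat x$ outside a thin set. If (H2) holds at all points of $K$ outside a bounded set, the thin set can be taken to be empty.*

For the proof, put

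$$G(x)=\operatorname{cone}F(x)+N_K(x),\qquad x\in K.$$

Since $\hat x-x\in N_K(x)$ only for $x=P_K(\hat x)$, we have

$$\hat x-x\in G(x)\ \text{ and }\ x\ne P_K(\hat x)\quad\Longrightarrow\quad x\text{ is exceptional for }\hat x. \tag{3.1}$$

In the next two lemmas, we assume that the hypotheses of Theorem 3.1 hold and that VI$(K,F)$ has no solution. In particular no value contains $0$, and $\operatorname{cone}F(x)$ is closed wherever (H2) holds. The first lemma uses truncation by balls, as in [4].

**Lemma 3.1** *For each $\hat x\in R^n$ and $r>\operatorname{dist}(\hat x,K)$ there is $x\in K$ such that $\|x-\hat x\|=r$ and $\hat x-x\in\operatorname{cl}G(x)$, and such that $\hat x-x\in G(x)$ if (H2) holds at $x$.*

*Proof* Let $D=\{y\in K:\|y-\hat x\|\le r\}$. Since $K$ meets the interior of the ball, the sum rule for normal cones [17, Corollary 23.8.1] applies. Thus $-v\in N_D(y)$ implies

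$$v+\nu=\alpha(\hat x-y)\quad\text{for some }\nu\in N_K(y),\ \alpha\ge0, \tag{3.2}$$

where $\alpha=0$ unless $\|y-\hat x\|=r$. Take $x,y_k,v_k$ from Proposition 2.1.

Suppose (H2) holds at $x$. A subsequence of $v_k/\|v_k\|$ converges to a unit vector $u\in\operatorname{cone}F(x)$ with $-u\in N_D(x)$. Hence (3.2) holds with $y=x$ and some $v\in F(x)$. As $x$ is not a solution, $\alpha>0$. Therefore $\|x-\hat x\|=r$ and $\hat x-x\in G(x)$.

Otherwise (H1) holds at $x$. Write $v_k+\nu_k=\alpha_k(\hat x-y_k)$ as in (3.2). For large $k$ we have $\nu_k\in N_K(x)$ by (2.1), and then $\alpha_k>0$ because $x$ is not a solution. So $\|y_k-\hat x\|=r$ and $\hat x-y_k\in G(x)$. Let $k\to\infty$. □

The second lemma shows that, near a vector missing from $G(x)$, the neighboring cones $G(y)$ add nothing to $G(x)$.

**Lemma 3.2** *Let $x\in K$ and $d\notin G(x)$. There are neighborhoods $U$ of $x$ and $O$ of $d$ such that*

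$$G(y)\cap O\subseteq G(x)\quad\text{for all }y\in U\cap K.$$

*Consequently $\{y\in K:d\in G(y)\}$ is closed for every $d\in R^n$.*

*Proof* Otherwise there are $y_k\to x$ and $d_k\to d$ with $d_k\in G(y_k)\setminus G(x)$. Write

$$d_k=\lambda_ku_k+\nu_k,\qquad \lambda_k\ge0,\quad u_k=v_k/\|v_k\|,\quad v_k\in F(y_k),\quad \nu_k\in N_K(y_k).$$

We claim that a subsequence of $(u_k)$ converges to some $u\in\operatorname{cone}F(x)$. If $v_k\notin F(x)$ for infinitely many $k$, this follows from Lemma 2.1 and $0\notin F(x)$. Suppose instead that $v_k\in F(x)$ for all large $k$. Then $K$ is not conical at $x$, since (2.1) would give $d_k\in G(x)$. So (H2) holds, $\operatorname{cone}F(x)$ is closed, and the claim follows.

Pass to a further subsequence with $\lambda_k\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $\nu_k/\lambda_k\to-u$, so $-u\in N_K(x)$ and $x$ is a solution. If $\lambda<\infty$, then $d-\lambda u\in N_K(x)$, so $d\in G(x)$. Both conclusions are false.

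The last assertion follows because $d\in O$, so that $d\notin G(y)$ for all $y\in U\cap K$. □

*Proof of Theorem 3.1* Assume that there is no solution. If (H2) holds outside a bounded set, Lemma 3.1 and (3.1) give an exceptional point on every sufficiently large sphere about any $\hat x$. This proves the last assertion.

In the general case, consider the sets

$$O\cap\bigcup_{y\in U\cap K}G(y),$$

where $U$ and $O$ are open balls with rational centers and radii. Let $\mathcal A$ be the countable family of those that are nonempty and convex. For $A\in\mathcal A$ and a positive integer $m$, put

$$Z_{A,m}=\{y\in K:\|y\|\ge m,\ A\subseteq G(y)\}.$$

This set is closed by Lemma 3.2. By Lemma 2.4, the set

$$M=\bigcup_{A\in\mathcal A}\ \bigcup_{m\ge1}\ \big[(Z_{A,m}+\operatorname{cl}A)\setminus(Z_{A,m}+\operatorname{ri}A)\big]$$

is thin. We show that $\Sigma(K,F)\subseteq M$.

Let $\hat x$ have no exceptional family. By (3.1) there is $m$ such that

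$$\hat x-y\notin G(y)\quad\text{for all }y\in K\text{ with }\|y\|\ge m. \tag{3.3}$$

Lemma 3.1 with large $r$ gives $x\in K$ with $\|x\|\ge m$ and $d:=\hat x-x\in\operatorname{cl}G(x)$. By (3.3), $d\notin G(x)$, so (H2) fails at $x$. Hence $F(x)$ is convex, and so is $G(x)$.

Choose rational balls $U\ni x$ and $O\ni d$ as in Lemma 3.2. Then

$$A:=O\cap\bigcup_{y\in U\cap K}G(y)=O\cap G(x).$$

Thus $A$ is convex and $d\in\operatorname{cl}A$. It follows that $A\in\mathcal A$, $x\in Z_{A,m}$, and $\hat x=x+d\in Z_{A,m}+\operatorname{cl}A$. On the other hand, $\hat x\notin Z_{A,m}+A$ by (3.3). Hence $\hat x\in M$. □

**Remark 3.1** Nonempty compact convex values satisfy (H2), so Theorem 3.1 contains [16, Theorem 3.1]. On a locally polyhedral set, (H1) asks only for nonempty convex values. This covers complementarity problems over polyhedral cones. We do not know whether "convex" can be replaced by "acyclic" in (H1).

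We now show that the restrictions in Theorem 3.1 on $K$, on the cones generated by the values, and on the base point are needed. One construction serves for the next two theorems.

**Lemma 3.3** *Let $C\subseteq R^n$ be nonempty and convex, let $Z\subseteq K$ be closed, and let $y:K\setminus Z\to K$ be continuous. Suppose that for each $x\in K\setminus Z$ some $c\in C$ satisfies $\langle c,x-y(x)\rangle>0$. Then there is a usc mapping $F$, equal to $C$ on $Z$ and single-valued elsewhere, with these properties: no point of $K\setminus Z$ solves VI$(K,F)$, and if $x\in K\setminus Z$ is exceptional for a point $\hat x$, then $\|x-\hat x\|<\|y(x)-\hat x\|$.*

*Proof* The relatively open sets $\{x\in K\setminus Z:\langle c,x-y(x)\rangle>0\}$, $c\in C$, cover $K\setminus Z$. A subordinate partition of unity yields a continuous $f:K\setminus Z\to C$ with $\langle f(x),x-y(x)\rangle>0$. Put $F=C$ on $Z$ and $F=\{f\}$ elsewhere. Since $Z$ is closed and all values lie in $C$, the mapping $F$ is usc.

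If $x\in K\setminus Z$ and $-f(x)+\alpha(\hat x-x)\in N_K(x)$ with $\alpha\ge0$, then

$$0<\langle f(x),x-y(x)\rangle\le\alpha\langle x-\hat x,y(x)-x\rangle\le\alpha\|x-\hat x\|\big(\|y(x)-\hat x\|-\|x-\hat x\|\big).$$

Both assertions follow. □

**Theorem 3.2** *Let $\mathcal F$ be the class of usc mappings $F:K\to2^{R^n}$ with nonempty convex values. Exactly one of the following cases occurs.*

1. *$K$ is a polytope or $\dim K\le1$. Then $\Sigma(K,F)=\emptyset$ for every $F\in\mathcal F$.*
2. *$K$ is unbounded and locally polyhedral, and $\dim K\ge2$. Then $\Sigma(K,F)$ is thin for every $F\in\mathcal F$, and each $\hat x\in\operatorname{ri}K$ belongs to $\Sigma(K,F)$ for some $F\in\mathcal F$.*
3. *$K$ is not locally polyhedral. Then $\Sigma(K,F)=R^n$ for some $F\in\mathcal F$.*

*The counterexamples in cases 2 and 3 can be chosen so that each value is a point or one fixed hyperplane.*

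*Proof* The cases are exclusive and exhaustive, since sets of dimension at most one are polyhedral and bounded locally polyhedral sets are polytopes. Let $L$ be the subspace parallel to the affine hull of $K$.

*Case 1.* For a polytope, apply the last assertion of Theorem 3.1. Suppose that $\dim K\le1$ and that there is no solution. Since $G(x)+L^\perp=G(x)$, the set $G(x)$ is the sum of $L^\perp$ and a cone in $L$ containing $0$. It is therefore closed. Lemma 3.1 and (3.1) now give an exceptional family for every $\hat x$.

*Case 2.* Thinness follows from Theorem 3.1. Given $\hat x\in\operatorname{ri}K$, choose a unit recession direction $e$ of $K$ and a unit vector $u\in L$ orthogonal to $e$. Put

$$Z=\{\hat x+te:t\ge0\},\qquad y(x)=\hat x+\|x-\hat x\|e,\qquad C=\{v:\langle v,u\rangle=-1\}.$$

For $x\in K\setminus Z$ we have $\langle e,x-y(x)\rangle<0$. Hence $c=-u-\lambda e\in C$ satisfies $\langle c,x-y(x)\rangle>0$ for large $\lambda$. Let $F$ be given by Lemma 3.3. Since $\|y(x)-\hat x\|=\|x-\hat x\|$, no point outside $Z$ is a solution or is exceptional for $\hat x$.

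If $x\in Z$, then $x\in\operatorname{ri}K$ and $N_K(x)=L^\perp$. However, $\langle-v+\alpha(\hat x-x),u\rangle=1$ for all $v\in C$ and $\alpha\ge0$. So $Z$ contains no solution and no point exceptional for $\hat x$, and $\hat x\in\Sigma(K,F)$.

*Case 3.* By Lemma 2.5 there are $x_0\in K$ and a unit vector

$$u\in\operatorname{cl}\operatorname{cone}(K-x_0)\setminus\operatorname{cone}(K-x_0).$$

Put $Z=\{x_0\}$, $y(x)=x_0$ and $C=\{v:\langle v,u\rangle=-1\}$. For $x\in K\setminus Z$, the unit vector $w=(x-x_0)/\|x-x_0\|$ differs from $u$. The vector

$$c=\frac{w-u}{1-\langle w,u\rangle}$$

belongs to $C$ and satisfies $\langle c,w\rangle=1$. Let $F$ be given by Lemma 3.3.

The point $x_0$ is not a solution, because $-v\in N_K(x_0)$ forces $\langle v,u\rangle\ge0$. Thus there is no solution at all. For any $\hat x$, every exceptional point $x$ satisfies $\|x-\hat x\|\le\|x_0-\hat x\|$. Hence $\Sigma(K,F)=R^n$. □

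**Theorem 3.3** *For a nonempty convex set $C\subseteq R^n$, the following are equivalent:*

- (a) *$C$ is conically closed;*
- (b) *$\Sigma(K,F)=\emptyset$ for every $K$ and every usc mapping $F$ each of whose values is $C$ or a nonempty compact convex set.*

*If (a) fails, there is such a mapping on $R^n$ with $0\in\Sigma(R^n,F)$ whose variational inequality over the closed unit ball has no solution.*

*Proof* Theorem 3.1 shows that (a) implies (b). If (a) fails, then $0\notin C$ and there is a unit vector $d\in\operatorname{cl}\operatorname{cone}C\setminus\operatorname{cone}C$. Take $K=R^n$, $Z=\{-td:t\ge0\}$ and $y(x)=-\|x\|d$. For $x\notin Z$ we have $\langle d,x-y(x)\rangle>0$, so $\langle c,x-y(x)\rangle>0$ for some $c\in C$.

The mapping of Lemma 3.3 satisfies $-\alpha x\notin F(x)$ for all $x\in R^n$ and $\alpha\ge0$. Outside $Z$ this follows from the lemma with $\hat x=0$. On $Z$ it holds because $C$ misses the ray $\{td:t\ge0\}$. This excludes solutions on $R^n$, points exceptional for $0$, and solutions on the unit ball. □

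The thin set in Theorem 3.1 need not be nowhere dense or of lower dimension.

**Example 3.1** Let $n\ge3$ and $K=R^n$, with standard basis $e_1,\dots,e_n$. We construct a usc mapping, whose values are points or closed half-lines, for which $\Sigma(R^n,F)$ is dense and has Hausdorff dimension $n$.

Choose a continuous $\varphi:R\to R$ whose graph has Hausdorff dimension $2$. It suffices to place, on disjoint intervals tending to infinity, functions whose graphs have dimensions tending to $2$; see [3]. Put

$$h(x)=x_2-\varphi(x_3),\qquad Z=\bigcup_{k\ge0}\{x:2^kh(x)\in\mathbb Z,\ \|x\|\ge2^k\}.$$

The union is locally finite, so $Z$ is closed. The mapping $C(x)=\{\lambda e_1+e_2:\lambda\ge1+\|x\|^3\}$ is usc, since its values are half-lines of one fixed line with a continuously moving endpoint. Let $F(x)=C(x)$ for $x\in Z$, and

$$F(x)=\Big\{(1+\|x\|^3)\Big(1+\frac1{\operatorname{dist}(x,Z)}\Big)e_1+e_2\Big\}\quad\text{for }x\notin Z.$$

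As $F(x)\subseteq C(x)$ everywhere, $F$ is usc. No value contains $0$, so there is no solution.

Suppose $2^jh(\hat x)\in\mathbb Z$ for some integer $j\ge0$, and let $x$ be exceptional for $\hat x$ with $\|x\|\ge2^j+1$. Then $\hat x-x=\mu(\lambda e_1+e_2)$ with $\mu>0$ and $\lambda e_1+e_2\in F(x)$. In particular $\mu=h(\hat x)-h(x)$.

- If $x\in Z$, with index $k$ in the union above, then $\mu\ge2^{-\max(j,k)}\ge1/\|x\|$.
- If $x\notin Z$, then either $\mu\ge1$, or $x+\mu e_2\in Z$ and hence $\mu\ge\operatorname{dist}(x,Z)$.

In each case

$$\|x\|^2\le\mu\lambda=\hat x_1-x_1\le\|\hat x\|+\|x\|,$$

so the points exceptional for $\hat x$ form a bounded set. Thus $\Sigma(R^n,F)$ contains every point at which $h$ is a dyadic rational. These points are dense. They include $\{h=0\}$, which is isometric to the product of the graph of $\varphi$ with $R^{n-2}$ and so has Hausdorff dimension $n$.

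Finally, the coercivity condition $(C_2)$ of [16] still guarantees a solution, although it concerns only one base point.

**Corollary 3.1** *Let $K$ and $F$ satisfy the hypotheses of Theorem 3.1. Suppose there are $\hat x\in R^n$ and $\rho>0$ such that for each $x\in K$ with $\|x-\hat x\|>\rho$, some $y\in K$ satisfies $\|y-\hat x\|<\|x-\hat x\|$ and $\inf_{v\in F(x)}\langle v,x-y\rangle\ge0$. Then VI$(K,F)$ has a solution.*

*Proof* If not, take $x$ from Lemma 3.1 with $r>\max\{\rho,\operatorname{dist}(\hat x,K)\}$, and take the corresponding $y$. The functional $\langle\cdot,x-y\rangle$ is nonnegative on $F(x)$ and on $N_K(x)$, hence on $\operatorname{cl}G(x)$. Therefore

$$0\le\langle\hat x-x,x-y\rangle\le r(\|y-\hat x\|-r)<0,$$

a contradiction. □
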